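# Exact distributed computation of blended equilibria with a network-independent gain, via subcritical coupling and one anchor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time algorithms designed through blended dynamics need a gain above a threshold that depends on the whole network, and they reach the desired equilibrium only approximately. We remove both restrictions on fixed strongly connected digraphs in which one agent, the anchor, is singled out. Let the node dynamics on $\mathbb R^m$ be $L$-Lipschitz and possibly unstable, and let the blended dynamics be contractive with rate $\mu$ in the same norm. Then a time-invariant algorithm with any gain $k\ge 2L^2/\mu$ converges exactly on every such network, even under total asynchrony. Each agent receives only a weighted sum of its neighbors' broadcasts, and the initial state is arbitrary except that auxiliary variables are positive. After a start-up phase, the number of synchronous iterations per digit of accuracy is $O((k/\mu)D\ln(2/\omega))$, where $D$ is the diameter and $\omega$ is the smallest normalized edge weight. No spectral gap appears. For symmetric weights, messages have dimension $2m+2$. For general weights, the agents use identifiers and the network size $N$, and $2N$ more entries are sent. Two converse theorems concern smooth time-invariant rules with a single exponentially stable equilibrium. Identical agents that make one explicit node evaluation per iteration cannot work on all networks, and unknown directed weights force a message dimension of at least $N/2-1$.

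## 1 Introduction

Agents with different dynamics can jointly compute a quantity that none of them knows. Under strong coupling they approximately synchronize and follow a weighted average of their vector fields, called the blended dynamics [2, 3]. One can therefore design an algorithm by choosing a blended dynamics whose equilibrium is the desired quantity. Only this average has to be stable, and no particular initial condition is needed.

Discrete-time versions of this approach were given in [4] and by Heo, Shim and Lee [1]. The latter use the update

$$x_i[n+1]=\frac{a_i}{k}f_i(x_i[n])+b_ix_i[n]+c_i\sum_{j\in\mathcal N_i}\alpha_{ij}x_j[n],\tag{1}$$

or its implicit counterpart, and compute $a_i,b_i,c_i$ in a decentralized way. The gain $k$ remains outside their procedure, and its decentralized tuning is left open. Their threshold for $k$ involves the inverse spectral gap of the coupling matrix. Their asymptotic error bound is of order $1/k$, while convergence slows down as $k$ grows.

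We show that the gain need not be tuned to the network at all. The coupling matrix in [1] has spectral radius one, because with a smaller radius the limiting states vanish as $k\to\infty$. We use this subcritical regime, but take ratios of signals. Let

$$\mathcal C_i(u):=\frac1{2d_i}\sum_{j\in\mathcal N_i}\alpha_{ij}u_j,\qquad d_i:=\sum_{j\in\mathcal N_i}\alpha_{ij}.$$

Agent $i$ holds vectors $x_i,r_i\in\mathbb R^m$ and scalars $p_i,y_i>0$. Agent 1 is the *anchor*, for which $p_1:=1$ and $x_1:=r_1$ at all times. The agents broadcast $p_i,\ p_ix_i,\ y_i,\ y_ir_i$ and run

$$p_i^+=\mathcal C_i(p),\qquad p_i^+x_i^+=\mathcal C_i(px),\qquad i\ne1,\tag{2a}$$

$$y_i^+=\mathcal C_i(y)+a_i,\qquad y_i^+r_i^+=\mathcal C_i(yr)+a_i\Big(x_i+\frac1kf_i(x_i)\Big),\qquad i\in\mathcal N,\tag{2b}$$

where $a_i>0$ is computed online. Equation (2a) carries the anchor's estimate outward, and (2b) carries locally updated estimates back. The anchor needs no more memory or bandwidth than other agents. The applications in [1] also single out agent 1 or use identifiers.

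Our results are as follows.

- For $L$-Lipschitz agents whose blended dynamics is contractive with rate $\mu$, every $k\ge2L^2/\mu$ gives exact convergence on every fixed strongly connected digraph, under total asynchrony. The rate is governed by the diameter (Theorem 1).
- In synchronous operation, the anchor alone can replace all knowledge of $L$, $\mu$ and the contraction metric by a doubling rule (Theorem 2).
- Among smooth time-invariant rules with a single exponentially stable equilibrium, identical agents with one explicit node evaluation cannot succeed on all networks (Theorem 3). If only weighted sums with unknown directed weights are received, the message dimension must be linear in $N$ (Theorem 4).

In continuous time, network-dependent gains have been avoided by adaptation [5] and by funnel coupling [6], and constant delays are treated in [7] for sufficiently slow node dynamics. In distributed optimization, network-independent or adaptive step sizes are known on undirected graphs when each local cost is convex [8, 9]. Delay-free step sizes under total asynchrony are given in [10] for strongly convex local costs, with inexact convergence. The exact method of [11] handles unknown directed weights with a network-dependent step size and an $N$-dimensional estimator. Rates governed by the diameter are available once a spanning tree with individually addressed links has been built [12]. To our knowledge, a network-independent gain has not been obtained for individually unstable agents that receive only weighted sums. Earlier impossibility results concern anonymous broadcast networks [13] and the bit complexity of directed aggregation [14], rather than stability or steady-state dimension.

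Several ingredients are borrowed. Averaging locally updated points, instead of increments, makes the master–worker method of [15] tolerant to delays when the costs are convex. Lemma 1 extends this effect to unstable agents. Ratios of two linear iterations come from push-sum [16]. The reweighting by $p$ is a Doob transform of a killed random walk, which favors short paths [17]. The choice of $a_i$ is a form of channel inversion, as in analog function computation [18].

Section 2 analyzes the collective behavior of (2). Section 3 gives the design, the main theorem and the converse results. Section 4 contains applications, and the longer proofs are in the Appendix.

**Note for reading.** A superscript $+$ marks the value after an update. On a first reading, one may assume synchronous updates, for which the depth defined in Section 2.2 is the iteration index.

### 1.1 Notation and graph quantities

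The agent set is $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. We have $\alpha_{ij}>0$ if agent $i$ hears agent $j\neq i$, and $\alpha_{ij}=0$ otherwise. The in-neighbor set of $i$ is $\mathcal N_i$, and $\mathbf e_i$ is the $i$-th basis vector of $\mathbb R^N$. The matrix $W$ with entries $W_{ij}=\alpha_{ij}/d_i$ is row-stochastic. Let $\omega$ be its smallest positive entry, let $D$ be the directed diameter, and put

$$\Lambda:=D\ln(2/\omega)\ \ge\ \ln 2.$$

For unit weights, $\Lambda\le D\ln(2N)$.

On $\mathbb R^m$ we use $\langle a,b\rangle:=a^\top H^2b$ and its norm $\|\cdot\|$, where $H$ is symmetric positive definite. The algorithm does not use $H$. The Euclidean norm is $|\cdot|$.

## 2 Analysis of the Collective Behavior

The design target in [1] is $\dot{\mathsf s}=\sum_iw_if_i(v_i\mathsf s)$ with $w_i,v_i>0$. Agent $i$ can absorb $v_i$ into $f_i$ and report $v_ix_i$. After a rescaling of time, the target is thus

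$$\dot{\mathsf s}=f_{\mathsf s}(\mathsf s):=\sum_{i=1}^N\bar w_if_i(\mathsf s),\qquad \bar w_i:=\frac{w_i}{\sum_jw_j}.\tag{3}$$

Agent $i$ knows $w_i$, but no agent needs $\sum_jw_j$.

**Assumption 1.** The graph is fixed and strongly connected.

**Assumption 2.** Each $f_i$ is globally $L$-Lipschitz in $\|\cdot\|$, and there is $\mu>0$ such that $\langle a-b,f_{\mathsf s}(a)-f_{\mathsf s}(b)\rangle\le-\mu\|a-b\|^2$ for all $a,b\in\mathbb R^m$.

These are the graph and stability hypotheses of [1]. They imply $\mu\le L$ and that $f_{\mathsf s}$ has a unique zero $s^*$. Let $M:=\max_i\|f_i(s^*)\|$.

### 2.1 Steady state under subcritical coupling

Define

$$\Gamma:=(I-W/2)^{-1}=\sum_{t\ge0}(W/2)^t,\qquad p_i^*:=\frac{\Gamma_{i1}}{\Gamma_{11}},\qquad q_i:=\Gamma_{1i}.$$

The rows of $\Gamma$ sum to 2, and $\Gamma_{11}\ge1$. The vector $p^*$ is the unique solution of $p_1=1$ and $p_i=\mathcal C_i(p)$ for $i\ne1$. In particular, its maximum is attained at the anchor. Following shortest paths for the lower bounds, we obtain

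$$e^{-\Lambda}\le\Gamma_{ij}\le2,\qquad e^{-\Lambda}\le p_i^*\le\tfrac12\quad(i\ne1).\tag{4}$$

Consider an equilibrium of (2) with constant parameters $a_i=a_i^*$. The products $p_ix_i$ solve the same equations as $p^*$, with boundary value $x_1$. Hence $x_i=x_1$ for all $i$. Moreover, $y=y^*:=\Gamma a^*$ and

$$y_1^*x_1=\sum_iq_ia_i^*\Big(x_1+\frac1kf_i(x_1)\Big).$$

Since $y_1^*=\sum_iq_ia_i^*$, this says that $\sum_iq_ia_i^*f_i(x_1)=0$. The equilibrium is therefore exact for every $k$ if

$$q_ia_i^*=\bar w_i\,y_1^*,\qquad i\in\mathcal N.\tag{5}$$

Here $p^*$ and $q$ replace the Perron vectors used in [1].

### 2.2 Stability without synchronization

We use the totally asynchronous model of [19].

**Assumption 3.** At each time $n$, agent $i$ either keeps its state or updates it. An update uses its own current state and, for each $j\in\mathcal N_i$, the entire broadcast of $j$ from some time $\tau_{ij}[n]\in\{0,\dots,n\}$. Every agent updates infinitely often, and $\tau_{ij}[n]\to\infty$.

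A *version* is an initial state of an agent or the result of an update. Its *parents* are the versions used in that update, including the agent's own previous version. Initial versions have *depth* zero. The depth of any other version is one plus the least depth of its parents.

Each version is used only finitely often. By induction, there are finitely many versions of each depth, so the depth of the current state tends to infinity.

The anchor receives a mixture of local updates made at different, possibly very old, points. The next lemma shows that such a mixture contracts however far apart these points are.

**Lemma 1.** *Let Assumption 2 hold and let $k\ge2L^2/\mu$. Let $(J,X)$ be a finitely supported random pair in $\mathcal N\times\mathbb R^m$, with arbitrary dependence. Let $\beta$ be the law of $J$, and put $\delta:=\|\beta-\bar w\|_1$ and $R:=\mathbb E\|X-s^*\|^2$. Then*

$$\Big\|\mathbb E\Big[X+\frac1kf_J(X)\Big]-s^*\Big\|\le\Big(\sqrt{1-\frac\mu k}+\frac{\delta L}k\Big)\sqrt R+\frac{\delta M}k.$$

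*Proof.* Let $\bar X=\mathbb EX$, $b=\|\bar X-s^*\|$ and $\sigma^2=\mathbb E\|X-\bar X\|^2$, so that $b^2+\sigma^2=R$. The vector on the left equals

$$\Big(\bar X-s^*+\frac1kf_{\mathsf s}(\bar X)\Big)+\frac1k\mathbb E\big[f_J(X)-f_J(\bar X)\big]+\frac1k\sum_j(\beta_j-\bar w_j)f_j(\bar X).$$

The three terms have norms at most $(1-2\mu/k+L^2/k^2)^{1/2}b$, $L\sigma/k$ and $\delta(Lb+M)/k$. By Cauchy–Schwarz, the first two bounds sum to at most $(1-2\mu/k+2L^2/k^2)^{1/2}\sqrt R$. Finally, $2L^2/k^2\le\mu/k$ and $b\le\sqrt R$. ∎

Disagreement causes an error $L\sigma/k$, but averaging removes $\sigma^2$ from the squared distance. For this reason, no separation of time scales is needed.

The speed comes from the fact that the coupling weights sum to less than one.

**Lemma 2.** *Let $c_\ell,u_\ell>0$, $\sum_\ell c_\ell\le3/4$, $u=\sum_\ell c_\ell u_\ell$ and $0<\kappa<1$. Then*

$$\sum_\ell\frac{c_\ell u_\ell}{u}\,u_\ell^{-\kappa}\le(3/4)^\kappa u^{-\kappa}.$$

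*Proof.* Hölder's inequality gives $\sum_\ell c_\ell u_\ell^{1-\kappa}\le(\sum_\ell c_\ell)^\kappa u^{1-\kappa}$. ∎

## 3 Decentralized Design of the Algorithm

### 3.1 Online computation of $a_i$

Condition (5) is met in the limit by one of two rules, which run together with (2).

**Symmetric weights.** If $\alpha_{ij}=\alpha_{ji}$ for all $i,j$, set

$$a_i:=\frac{w_i}{d_ip_i}.\tag{6}$$

In this case $\Gamma\operatorname{diag}(d_i)^{-1}$ is symmetric, so $q_i=d_ip_i^*\Gamma_{11}/d_1$. Thus $a_i^*=w_i/(d_ip_i^*)$ gives $q_ia_i^*=w_i\Gamma_{11}/d_1$, which implies (5). Neither identifiers nor $N$ are used.

**General weights.** As in [1], let each agent know $N$ and its own index. It holds and broadcasts two further positive vectors $Q_i,S_i\in\mathbb R^N$, with $S_1:=Q_1$ at all times, and runs

$$Q_i^+=\mathcal C_i(Q)+\mathbf e_i,\qquad S_i^+=\mathcal C_i(S)\ \ (i\ne1),\qquad a_i:=\frac{w_ip_i}{\mathbf e_i^\top S_i}.\tag{7}$$

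The steady values are $Q_i^*=\Gamma^\top\mathbf e_i$, $S_i^*=p_i^*q$ and $a_i^*=w_i/q_i$. Again (5) holds. Out-degrees are not used.

We call $p,y,Q,S$ the *auxiliary variables*. Their initial entries may be any positive numbers, and the initial $x_i,r_i$ are arbitrary. For the analysis only, let $B\ge2$ be such that $w_1$, $d_1$ and all initial auxiliary entries lie in $[1/B,B]$. Define

$$g_0:=\big\lceil12\Lambda+4\ln(256B^3L/\mu)\big\rceil,$$

$$E(g):=\frac ML+\max\big\{\|x_i-s^*\|,\ \|r_i-s^*\|\ :\ \text{versions of depth }g\big\}.$$

**Theorem 1.** *Let Assumptions 1–3 hold. Run (2) with (7), or with (6) if the weights are symmetric, and let*

$$k\ge 2L^2/\mu.$$

*Then $x_i[n]\to s^*$ for every $i$. More precisely, if $g\ge g_1\ge g_0$, every version of depth $g$ satisfies*

$$\|x_i-s^*\|\le3E(g_1)\exp\Big(-\frac{\mu\,(g-g_1)}{70\,k\Lambda}\Big).\tag{8}$$

*If the auxiliary variables start at their steady values, (8) holds for all $g\ge g_1\ge0$.*

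The condition on $k$ involves neither the graph nor the schedule. It is four times the usual threshold $L^2/(2\mu)$ for the explicit Euler method applied to (3) on a single processor. With steady auxiliary variables, the error never exceeds $3E(0)$, whatever the graph and the delays.

**Corollary 1.** *In the setting of Theorem 1, let the updates be synchronous and undelayed, and let $0<\epsilon\le E(0)$. Then $\max_i\|x_i[n]-s^*\|\le\epsilon$ whenever*

$$n\ \ge\ g_0\Big(1+\frac{70L\Lambda}{\mu}\Big)+\frac{70k\Lambda}{\mu}\ln\frac{3E(0)}\epsilon .$$

*The first term can be omitted if the auxiliary variables start at their steady values.*

**Remark 1.** The gain no longer affects the accuracy, so the trade-off studied in [1, Theorem 3] does not arise. With $k=2L^2/\mu$, each further digit costs $O(\Lambda L^2/\mu^2)$ iterations. No algorithm can finish in fewer than $D$ iterations for all data, because some agent is not influenced by some other agent's data before then.

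### 3.2 Unknown $L$, $\mu$ and $H$

The gain can be confined to the anchor. Replace $r_i$ by two vectors that obey

$$y_i^+r_i'^{\,+}=\mathcal C_i(yr')+a_ix_i,\qquad y_i^+r_i''^{\,+}=\mathcal C_i(yr'')+a_if_i(x_i),\qquad x_1:=r_1'+r_1''/k.\tag{9}$$

While $k$ is constant, $r_i:=r_i'+r_i''/k$ obeys (2b).

The anchor keeps $k>0$ and a counter $t\ge0$, with arbitrary initial values, and applies a switching logic of the classical kind [20]. After each iteration it tests

$$|x_1^+-x_1|\le k^4e^{-t/k^2}.\tag{10}$$

If (10) holds, it increments $t$. Otherwise it doubles $k$, sets $t=0$, and recomputes $x_1$ from (9).

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the updates be synchronous and undelayed. In the algorithm of Theorem 1 modified by (9)–(10), the gain doubles only finitely often, and every $x_i[n]$ converges geometrically to $s^*$.*

The final gain in Theorem 2 may depend on the network and on the initial state.

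### 3.3 Necessity of symmetry breaking and of long messages

In this subsection $m=1$, $w_i=1$, the $f_i$ are affine, and the updates are synchronous. States lie in open subsets of Euclidean spaces of arbitrary finite dimension, and all maps are continuously differentiable.

We say that a rule *solves* a problem if the network has a globally attractive equilibrium, with a Schur stable Jacobian, at which $x_i=s^*$ for all $i$. The algorithm of Theorem 1 does so. Indeed, its Jacobian is block triangular, and the auxiliary blocks have spectral radius at most $1/2$. The remaining block belongs to an affine system whose solutions all converge to one point.

First consider identical agents on connected undirected 3-regular graphs with unit weights:

$$\xi_i^+=\Phi\Big(\xi_i,\ \sum_{j\in\mathcal N_i}\psi(\xi_j),\ f_i(x_i)\Big),\qquad x_i=h(\xi_i).\tag{11}$$

Let $\xi^\circ$ satisfy $h(\xi^\circ)=0$ and $\xi^\circ=\Phi(\xi^\circ,3\psi(\xi^\circ),0)$. Start all agents at $\xi^\circ$ with $f_i(x)=u-x$, and let $\sigma_n$ be the derivative of $x_i[n]$ with respect to $u$ at $u=0$. We call $\xi^\circ$ a *working point* if $\sigma_n$ converges to a limit greater than $1/2$. The ideal limit is 1.

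**Theorem 3.** *For every working point $\xi^\circ$ of (11), there are a connected 3-regular graph and functions $f_i(x)=\pm x$, satisfying Assumption 2 with $L=1$ and $\mu=1/2$, for which $(\xi^\circ,\dots,\xi^\circ)$ is an unstable equilibrium. Consequently, no rule (11) solves all affine problems with $L=1$ and $\mu=1/2$ on all these graphs.*

The first assertion covers the explicit averaged design of [1] with any fixed gain that is stable for identical agents $f_i(x)=u-x$. It also covers rules with integral or adaptive states. An adaptive rule may leave the unstable point and settle elsewhere, but it cannot have a unique equilibrium on all networks.

Next allow each agent its own rule, with messages $\psi_j(\xi_j)\in\mathbb R^d$:

$$\xi_i^+=\Phi_i\Big(\xi_i,\ \sum_j\alpha_{ij}\psi_j(\xi_j),\ u_i\Big),\qquad x_i=h_i(\xi_i).\tag{12}$$

The maps may depend on $N$ and on the edge set, but not on the individual weights. Consider the star with $\alpha_{j1}=1$ and $\alpha_{1j}=\pi_j>0$ for $j\ge2$, where $\sum_j\pi_j=1$. All weighted in-degrees equal one.

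**Theorem 4.** *If a rule (12) solves the averaging problem $f_i(x)=u_i-x$ on this star for all $\pi$ and all $u\in\mathbb R^N$, then $d\ge N/2-1$.*

Algorithm (2), (7) has $d=2N+4$ in this setting, so its dimension has the optimal order. Within this class, nonlinear coding and feedback cannot remove the linear overhead of the estimators in [1, 11].

## 4 Applications

### 4.1 Network size estimation

Take symmetric weights and $w_i=1$, and run only the two scalar recursions for $p$ and $y$, synchronously and with (6). Since $y_1^*=N\Gamma_{11}/d_1$ and $1/\Gamma_{11}=1-\mathcal C_1(p^*)$, the anchor's estimate

$$\hat N:=d_1\big(1-\mathcal C_1(p)\big)y_1$$

converges to $N$. By Lemma A.1, rounding gives $N$ exactly after $O(\Lambda+\ln(BN))$ iterations. No gain has to be chosen.

### 4.2 Least squares and nonconvex local costs

Let $f_i=-\nabla J_i$, where each $J_i$ has an $L$-Lipschitz gradient and only $\sum_i\bar w_iJ_i$ is $\mu$-strongly convex. This includes the full-rank weighted least-squares problem of [1]. By Theorem 1, the step size $\mu/(2L^2)$ yields the exact minimizer on every strongly connected digraph with an anchor, under total asynchrony.

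Applied to the costs $\pm x^2/2$, Theorem 3 shows that rules of the form (11) cannot have a network-independent step size once local convexity is dropped.

**Example 1.** Join two cliques of $\nu\ge2$ agents by one edge, with unit weights, so that $N=2\nu$. The averaged design of [1] has the coupling matrix $I-\operatorname{diag}(\delta_i)\mathcal L$, where $\mathcal L$ is the Laplacian and $\delta_i\le1/d_i$. A test vector that is constant on each clique shows that its spectral gap is at most $2/(\nu(\nu-1))$. Its mixing time is therefore at least of order $N^2$.

Here $\Lambda=3\ln N$. For $k=2L^2/\mu$ and fixed $L/\mu$, $B$ and $E(0)$, Corollary 1 gives $O(\ln^2N+\ln N\ln(1/\epsilon))$ iterations, including start-up.

## 5 Conclusion

With one anchor and subcritical coupling, the equilibrium of a contractive blended dynamics of Lipschitz agents can be computed exactly. The gain is independent of the network and of the delays, and the rate is governed by the diameter. In the classes of Section 3.3, some symmetry breaking is unavoidable, and so is a linear message dimension for unknown directed weights.

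The results concern the equilibrium, as do the four applications in [1], and not the approximation of transient trajectories of (3). The graph is fixed, and the anchor must remain in it. The start-up bound is quadratic in $\Lambda$. The signals span a range that is exponential in $\Lambda$, and additive channel noise has not been analyzed.

## Appendix A. Proofs of Theorems 1 and 2

All inductions run over versions in their order of creation. The parents of a version of depth $g\geq1$ have depth at least $g-1$.

### A.1 Estimates for the auxiliary variables

From (4), (5) and $y^*=\Gamma a^*$,

$$a_i^*\le e^\Lambda y_1^*,\qquad y_i^*\le2e^\Lambda y_1^*,\qquad y_1^*\ge q_1a_1^*\ge B^{-2}.\tag{A.1}$$

To record which agents contributed to $y_i$, attach to each version a vector $Y_i\in\mathbb R^N$, defined by

$$Y_i^+=\mathcal C_i(Y)+a_i\mathbf e_i,\qquad Y_i[0]=\frac{y_i[0]}{y_i^*}Y_i^*,\qquad Y_i^*:=(\Gamma_{ij}a_j^*)_{j\in\mathcal N}.$$

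The agents do not compute it. Its entries are nonnegative and sum to $y_i$. By (5), $Y_1^*=y_1^*\bar w$.

**Lemma A.1.** *Every version of depth $g$ satisfies*

$$\Big|\frac{p_i}{p_i^*}-1\Big|,\quad\Big|\frac{a_i}{a_i^*}-1\Big|,\quad\frac{\|Y_i-Y_i^*\|_1}{y_1^*}\ \le\ \varepsilon_g:=16B^3e^{3\Lambda}(3/4)^g.$$

*Proof.* Let $u$ be an entry of $p$, $Q$ or $S$. Its steady value $u^*$ lies in $[e^{-2\Lambda},2]$. Each update of $u$ is affine, with a nonnegative constant term and nonnegative coefficients that sum to at most $1/2$. Induction gives

$$|u-u^*|\le B2^{-g},\qquad u\ge u^*/(2B).$$

Hence $|u/u^*-1|\le Be^{2\Lambda}2^{-g}$. The ratio $a_i/a_i^*$ is a quotient of two such normalized entries, or the reciprocal of one. Therefore $|a_i/a_i^*-1|\le4B^2e^{2\Lambda}2^{-g}$. This proves the first two bounds. With (A.1), it also gives $|a_i-a_i^*|\le\varepsilon_gy_1^*/4$.

At depth zero, $\|Y_i-Y_i^*\|_1=|y_i[0]-y_i^*|\le\max\{B^3,2e^\Lambda\}y_1^*\le\varepsilon_0y_1^*$. At depth $g\ge1$, the recursion bounds this quantity by $(\frac12+\frac14)\varepsilon_{g-1}y_1^*=\varepsilon_gy_1^*$. ∎

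### A.2 Proof of Theorem 1

Put

$$\gamma:=\frac\mu k,\qquad\kappa:=\frac{\gamma}{10\Lambda},\qquad c:=5e^{2\Lambda}y_1^*,\qquad E:=E(g_1).$$

Since $k\ge2L^2/\mu\ge2L$, we have $L/k\le1/2$, $\gamma\le1/2$ and $\kappa<1$.

*Step 1: the weights.* Because $\ln(4/3)>1/4$, the definition of $g_0$ gives

$$\varepsilon_g\le\frac\mu{16L}(3/4)^{g-g_1}\le\frac1{16},\qquad g\ge g_1.$$

By Lemma A.1, (4), (A.1) and $e^\Lambda\ge2$, every version of depth $g\ge g_1$ satisfies

$$e^{-2\Lambda}\le p_i\le1,\qquad y_i\le c,\qquad\frac{4a_i}{p_i}\le c.\tag{A.2}$$

For versions of the anchor, we also have

$$\frac c{y_1}\le6e^{2\Lambda}\le e^{5\Lambda},\qquad\delta:=\Big\|\frac{Y_1}{y_1}-\bar w\Big\|_1\le2\varepsilon_g\le\frac\mu{8L}(3/4)^{g-g_1}.\tag{A.3}$$

If the auxiliary variables start at their steady values, they stay there. Then $\varepsilon_g$ can be replaced by zero, and (A.2)–(A.3) hold for every $g_1\ge0$.

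*Step 2: a representation of $r_i$.* To each version of depth at least $g_1$ we attach a finitely supported random pair $(J,X)$ such that $J$ has law $Y_i/y_i$ and

$$r_i=\mathbb E\big[X+f_J(X)/k\big].\tag{A.4}$$

At depth $g_1$, give $J$ this law and take $X$ deterministic. Since $L/k\le1/2$, the contraction principle gives a unique $X$ that solves (A.4). It satisfies $\|X-s^*\|\le2\|r_i-s^*\|+2M/k\le2E$.

At a larger depth, use the mixture prescribed by (2b). With probability $W_{ij}y_j/(2y_i^+)$, take the pair attached to the parent version of agent $j$. With probability $a_i/y_i^+$, take $(i,x_i)$. The recursions for $Y$ and $r$ show that both properties are preserved.

Let $R_i:=\mathbb E\|X-s^*\|^2$. At depths greater than $g_1$,

$$R_i^+=\sum_{j\in\mathcal N_i}\frac{W_{ij}y_j}{2y_i^+}R_j+\frac{a_i}{y_i^+}\|x_i-s^*\|^2.\tag{A.5}$$

*Step 3: induction.* Let $A_g:=4E^2(3/4)^{\kappa(g-g_1)}$. We claim that every version of depth $g\ge g_1$ satisfies

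$$\|x_i-s^*\|^2\le A_g\,p_i^{-\kappa},\qquad R_i\le A_g\,(c/y_i)^\kappa.\tag{A.6}$$

At depth $g_1$, this follows from $p_i\le1$ and $y_i\le c$. Now consider a version of depth $g>g_1$. Its parents satisfy (A.6) with $A_{g-1}$ in place of $A_g$.

For $i\ne1$, the vector $x_i^+$ is the convex combination of the $x_j$ with coefficients $W_{ij}p_j/(2p_i^+)$. Convexity and Lemma 2, with $c_j=W_{ij}/2$ and $u_j=p_j$, give the first inequality in (A.6).

For every $i$, (A.2) shows that the agent's own parent satisfies $\|x_i-s^*\|^2\le A_{g-1}(c/(4a_i))^\kappa$. Apply Lemma 2 to (A.5), with the pairs $(W_{ij}/2,\,y_j)$ and the additional pair $(1/4,\,4a_i)$. This gives the second inequality in (A.6).

It remains to bound $x_1=r_1$ in a new version of the anchor. The inequality just proved and (A.3) give $\sqrt{R_1}\le e^{\gamma/4}\sqrt{A_g}$. From (A.3) and $E\ge M/L$,

$$\frac{\delta L}k\le\frac\gamma8,\qquad\frac{\delta M}k\le\frac\gamma8\sqrt{A_g}.$$

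Lemma 1, applied to (A.4), now yields

$$\|x_1-s^*\|\le\Big[\Big(1-\frac{3\gamma}8\Big)e^{\gamma/4}+\frac\gamma8\Big]\sqrt{A_g}\le\Big(1-\frac\gamma4\Big)e^{\gamma/4}\sqrt{A_g}\le\sqrt{A_g}.$$

Since $p_1=1$, the induction is complete.

*Step 4: conclusion.* By (A.2), $p_i^{-\kappa}\le e^{\gamma/5}\le e^{1/10}$. Taking square roots in (A.6) and using $\ln(4/3)/20>1/70$ gives (8). The number $E(g_1)$ is finite and the depths tend to infinity, so $x_i[n]\to s^*$. ∎

### A.3 Proof of Corollary 1

Every new $x_i$ and $r_i$ is a convex combination of old values and of points $x_j+f_j(x_j)/k$. Hence $E(n+1)\le(1+L/k)E(n)$, and $E(g_0)\le e^{g_0L/k}E(0)$. Insert this into (8) with $g_1=g_0$. With steady auxiliary variables, take $g_1=0$ instead. ∎

### A.4 Proof of Theorem 2

A *stage* is a maximal run of iterations with the same gain. The auxiliary variables do not depend on $k$, and Section A.2 uses $x$ and $r$ only from depth $g_1$ onward. Thus (8) applies within every stage that starts at a time $g_1\ge g_0$ with $k\ge2L^2/\mu$.

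Suppose that there are infinitely many stages. All late stages are then of this kind. At the start of such a stage, let

$$G:=\frac ML+\max\Big\{\max_{j\ne1}\|x_j-s^*\|,\ \max_i\|r_i'-s^*\|,\ \max_i\frac{\|r_i''\|-M}L\Big\}.$$

Since $\|r_i''\|\le LG$ and $L/k\le1/2$, we have $E(g_1)\le3G/2$. By (8), $\|x_i-s^*\|\le9G/2$ throughout the stage, and

$$\|x_1^+-x_1\|\le9G\,e^{-\mu t/(70k\Lambda)}.\tag{A.7}$$

The updates (9) are convex combinations, so the value of $G$ at the start of the next stage is at most $11G/2<8G$. Meanwhile $k$ doubles. Hence $G\le Ck^3$ at the start of all late stages, for some constant $C$. For large $k$, (A.7) and the equivalence of norms imply (10) for every $t$. That stage never ends, which is a contradiction.

In the final stage (10) always holds, so $x_1$ converges geometrically to some $s$. The products $p_ix_i$, $y_ir_i'$ and $y_ir_i''$ obey a cascade of stable linear recursions with geometrically convergent inputs. Therefore $x_i\to s$ geometrically, and (5) gives $r_1'\to s$ and $r_1''\to f_{\mathsf s}(s)$. By (9), $f_{\mathsf s}(s)=0$, so $s=s^*$. ∎

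## Appendix B. Proofs of Theorems 3 and 4

### B.1 Proof of Theorem 3

If $f_i(x)=\lambda_ix$, then $(\xi^\circ,\dots,\xi^\circ)$ is an equilibrium on every 3-regular graph. Its Jacobian has the form

$$\mathcal J=I\otimes A_0+W\otimes A_1+\operatorname{diag}(\lambda_i)\otimes bc^\top,$$

where $A_0,A_1,b,c$ depend only on the rule and on $\xi^\circ$. Put $A:=A_0+A_1$.

The sequence $\sigma_n$ is the step response of the system $(A-bc^\top,b,c^\top)$. It is bounded, so $T(z):=(1-z^{-1})\sum_n\sigma_nz^{-n}$ is analytic for $|z|>1$. For large $|z|$, we have $T(z)=c^\top(zI-A+bc^\top)^{-1}b$. The matrix determinant lemma and analytic continuation give

$$\det(zI-A-bc^\top)=\det(zI-A+bc^\top)\,\big(1-2T(z)\big),\qquad|z|>1.$$

Along the real axis, $T(z)\to0$ as $z\to\infty$. By Abel's theorem, $T(z)\to\lim_n\sigma_n>1/2$ as $z\downarrow1$. Thus $T(z)=1/2$ for some real $z>1$, and this $z$ is an eigenvalue of $A+bc^\top$. By continuity, $A_0+\theta A_1+bc^\top$ has an eigenvalue of modulus greater than one for all $\theta$ near 1.

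A *branch* is a connected 3-regular graph with one edge subdivided by a new vertex, its root. Branches can be arbitrarily large. Join one further vertex $o$ to the roots of two copies of a branch with $\nu$ vertices, and to the root of a third branch with at least $6\nu$ vertices. The resulting graph is connected and 3-regular. Set $\lambda_i=1$ on the two copies and $\lambda_i=-1$ elsewhere. The mean slope is at most $-1/2$.

Let $\theta$ be the largest eigenvalue of one third of the adjacency matrix of the small branch, with eigenvector $\varphi$. The all-ones test vector gives $1-1/(3\nu)\le\theta\le1$. Let $\hat\varphi$ equal $\varphi$ on one copy, $-\varphi$ on the other, and zero elsewhere. The two contributions cancel at $o$, so $W\hat\varphi=\theta\hat\varphi$. Also $\operatorname{diag}(\lambda_i)\hat\varphi=\hat\varphi$.

Thus $\mathcal J$ acts on the vectors $\hat\varphi\otimes v$ as $A_0+\theta A_1+bc^\top$. For large $\nu$, it has an eigenvalue of modulus greater than one, and the equilibrium is unstable.

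For the second assertion, suppose that a rule solves all the stated problems. On the complete graph with four vertices and $f_i(x)=u-x$, the equilibrium is unique and hence the same at all agents. Let $\xi^\circ$ be its value for $u=0$. The matrix $A-bc^\top$ is Schur stable, so $\sigma_n\to c^\top(I-A+bc^\top)^{-1}b$. By the implicit function theorem, this limit is the derivative of the equilibrium output with respect to $u$, which is 1. So $\xi^\circ$ is a working point. The network constructed above then has an unstable equilibrium, although its only equilibrium was assumed stable. ∎

### B.2 Proof of Theorem 4

Fix $u$ and weights $\pi^0$. Let $\xi$ be the equilibrium and $\mathcal J$ its Jacobian, so that $I-\mathcal J$ is invertible. At $\xi$, let $A_j,B_j,b_j$ be the derivatives of $\Phi_j$ with respect to its three arguments. Put $C_j:=D\psi_j(\xi_j)$ and $z_j:=\psi_j(\xi_j)$. Call a leaf $j\ge2$ *regular* if $I-A_j$ is invertible.

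At most $d$ leaves are not regular. Otherwise, choose a nonzero left null vector $\ell_j$ of $I-A_j$ for each of them. The rows $\ell_j^\top B_j\in\mathbb R^{1\times d}$ satisfy a nontrivial relation $\sum_jt_j\ell_j^\top B_j=0$. Consider the row vector with blocks $t_j\ell_j^\top$ at these leaves and zero elsewhere. Since the leaves hear only the center, this vector annihilates $I-\mathcal J$, which is impossible.

Thus the set $\mathcal R$ of regular leaves has at least $N-1-d$ elements. If it is empty, the theorem follows. Otherwise, let

$$V:=\operatorname{span}\{z_j-z_l:j,l\in\mathcal R\}\subseteq\mathbb R^d.$$

Let $\Pi$ be the set of admissible weights that agree with $\pi^0$ outside $\mathcal R$ and satisfy $\sum_j\pi_jz_j=\sum_j\pi_j^0z_j$. It is a nonempty relatively open subset of an affine space of dimension $|\mathcal R|-1-\dim V$. For $\pi\in\Pi$, all received signals at $\xi$ are unchanged. Hence $\xi$ is still the equilibrium, with the same $A_j,B_j,b_j,C_j$.

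For $\pi\in\Pi$, add a small constant offset to the signal received by the center. Let $\lambda(\pi)\in\mathbb R^d$ be the gradient of the equilibrium value of $x_1$ with respect to this offset. It exists by the implicit function theorem. It is smooth on $\Pi$, because the Jacobian at $\xi$ is affine in $\pi$ there.

Moving weight from leaf $l$ to leaf $j$ acts, to first order, as the offset $z_j-z_l$. It does not change the equilibrium output. Therefore $\lambda(\pi)\in V^\perp$.

For $j\in\mathcal R$, eliminate the state of leaf $j$ from the linearized equilibrium equations. This shows that a change of $u_j$ acts on the center as the offset $\pi_jv_j$, where $v_j:=C_j(I-A_j)^{-1}b_j$ does not depend on $\pi\in\Pi$. The equilibrium output is the average of the $u_i$, so

$$\pi_j\,\lambda(\pi)^\top v_j=1/N,\qquad j\in\mathcal R.$$

These equations recover $\pi$ smoothly from $\lambda(\pi)$. Hence $\lambda:\Pi\to V^\perp$ is an immersion, and

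$$|\mathcal R|-1-\dim V\le d-\dim V.$$

Together with $|\mathcal R|\ge N-1-d$, this gives $2d\ge N-2$. ∎
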